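# Which Price Does the Manager Learn? Selection by Gradient Noise in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a manager who steers an unknown strongly monotone game toward linear constraints by moving each price in proportion to its constraint violation, while the players run projected stochastic gradient ascent. The prices that enforce the constraints can fill a polytope, on which the allocation is constant but the payments are not. We ask which of these prices the manager learns. We answer this for polyhedral action sets, i.i.d. sub-Gaussian noise of full support, and step sizes of order $t^{-a}$ for the players and $t^{-b}$ for the manager, with arbitrary $a,b\in(0,1)$. If $a+b>1$, the limiting price is random and its law is supported on the whole polytope. If $a+b\le1$, the price converges with probability 1, at a polynomial rate, to one deterministic point that does not depend on the initialization or the step sizes. For box action sets, this point minimizes an explicit barrier function. For large isotropic noise it tends to a weighted analytic center, a Nash bargaining solution in which each player's bargaining power is its noise variance. For boxes and small Gaussian noise it tends to a lexicographic max-min solution.

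## I. Introduction

The operator of an energy, communication or computing network rarely knows what its users want, but it can measure loads and post prices. Chandak, Bistritz and Bambos [1] showed that this suffices in a strongly monotone game. Their manager adds a small multiple of the constraint violation to the prices, and their players follow noisy gradients. They prove that the prices approach the set $\mathcal N$ of prices whose Nash equilibrium (NE) meets the target.

With bounded action sets, $\mathcal N$ need not be a point. If two users compete for one unit and one values it much more, a whole interval of prices clears the market. These prices give the same allocation and different bills. Without noise, each of them is a rest point of the algorithm, so one expects history to decide among them.

We show that this expectation is correct exactly when $\sum_t\epsilon_t\eta_t<\infty$, where $\eta_t$ and $\epsilon_t$ are the step sizes of the players and the manager. A player whose equilibrium action is on the boundary of its action set can only be displaced inward by noise. Its mean displacement has order $\eta_t$, and grows as the price brings the player closer to indifference. The manager integrates these displacements, so the price drifts along $\mathcal N$ on a third time scale, with steps $\epsilon_t\eta_t$. We prove that this drift has a unique zero, and that the price converges to it whenever these steps are not summable. We then describe the zero explicitly.

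### A. Related Work

The analysis in [1] gives convergence to $\mathcal N$ and a mean square violation of nearly $O(t^{-1/4})$. Chandak [2] extends it to general two time-scale iterations with a non-expansive slow map. Sarkar and Aggarwal [3] improve the residual rate with bias-corrected oracles, and Singh, Borkar and Moulines [4] prove almost sure rates of approach to the equilibrium set of projected iterations. Tatarenko and Kamgarpour [5] learn generalized equilibria with an explicitly regularized dual variable. These works do not determine which multiplier the unregularized iteration selects, and we know of no result that does.

The closest phenomenon is the drift of stochastic gradient descent along a manifold of minimizers, on the time scale of the squared step size [6], [7]. There the drift comes from third derivatives of a smooth loss. Here it comes from the projection, acts on the dual variable, and is singular at the boundary of the solution set. It is known that projected stochastic gradients keep leaving the active face while staying close to it [8], [9]. Young [10] showed that noise selects an asymmetric Nash bargaining solution in a different, finite model of adaptive play.

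Our formulas use Spitzer's identity [11] and the heavy-traffic scaling of Kingman [12]. The large-noise limit involves the universal barrier of a cone [13], [14]. The small-noise limit has the form of the nucleolus [15], and its proof is in the spirit of the analysis of exponential penalties in [16]. We also use two known devices: a primal-dual Lyapunov function with a cross term, as in [17], and averaging through a Poisson equation [18].

### B. Outline and Notation

Section II gives the model and two applications. Section III defines the selected price and states the results. Section IV proves the lemmas, Section V solves an example, and Section VI concludes. The Appendix deduces the theorems.

We write $\Pi_S$ for Euclidean projection onto $S$ and $\operatorname{ri}$ for relative interior. The deterministic constants $c,C>0$ may change between lines. Bounds written with $O(\cdot)$ hold with probability 1, with possibly random constants, and $\tilde O(\cdot)$ also hides powers of a logarithm. "For large $t$" means after an almost surely finite time.

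## II. Problem Formulation

Player $n\in\{1,\dots,N\}$ chooses $x_n\in\mathcal X_n\subset\mathbb R^d$, and $\mathcal X=\prod_n\mathcal X_n$. The manager wants $Ax=\ell^*$, where $A=[A_1\cdots A_N]\in\mathbb R^{K\times Nd}$. At the price $\alpha\in\mathbb R^K$, player $n$ has utility $r_n(x)-\langle\alpha,A_nx_n\rangle$. Let $F(x)=(\nabla_{x_n}r_n(x))_{n}$.

**Assumption 1.** $F$ is Lipschitz, and $\langle F(x)-F(x'),x-x'\rangle\le-\mu\|x-x'\|^2$ on $\mathcal X$ for some $\mu>0$.

**Assumption 2.** Each $\mathcal X_n$ is a polytope, $A$ has full row rank, and $Ax=\ell^*$ for some $x\in\operatorname{int}\mathcal X$.

The rank condition loses nothing, since the component of the price in $\ker A^\top$ never moves and does not affect the players. Let $x^*(\alpha)$ be the unique NE at price $\alpha$, and let
$$\mathcal N=\{\alpha: Ax^*(\alpha)=\ell^*\}.$$
This set is denoted $\mathcal N_{opt}$ in [1]. From a deterministic initial point, the algorithm of [1] is
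$$x_{t+1}=\Pi_{\mathcal X}\big(x_t+\eta_t(F(x_t)-A^\top\alpha_t+M_{t+1})\big),\qquad
\alpha_{t+1}=\alpha_t+\epsilon_t(Ax_t-\ell^*).\tag{1}$$

**Assumption 3.** The $M_t$ are i.i.d. with support $\mathbb R^{Nd}$, and $\mathbb E e^{\langle z,M_1\rangle}\le e^{C\|z\|^2}$ for all $z$. In particular, they have mean zero.

**Assumption 4.** $\eta_t=(t+t_1)^{-a}$ and $\epsilon_t=(t+t_2)^{-b}$, with $t_1,t_2>0$ and $a,b\in(0,1)$.

We assume more than [1] about the action sets and the noise, and less about the step sizes. In particular, the manager may be faster than the players. Let $\mathcal F_t=\sigma(M_1,\dots,M_t)$, and note that $\alpha_{t+1}$ is $\mathcal F_t$-measurable.

### A. Applications

*1) Sharing identical units.* Let $\mathcal X_n=[0,1]$ and $r_n=\omega_nx_n-x_n^2/2$, with $\omega_1\ge\dots\ge\omega_N$. The target is $\sum_nx_n=k$ for an integer $0<k<N$. If $\omega_k-1>\omega_{k+1}$, then $\mathcal N=[\omega_{k+1},\omega_k-1]$. Such an interval persists under small smooth perturbations of the rewards.

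*2) Assigning users to resources.* Let $\mathcal X_n=\{x_n\ge0:\sum_ix_n^i\le1\}$, with positive integer target loads whose sum is less than $N$. If at some price in $\mathcal N$ each user chooses a vertex and has a positive marginal loss from every deviation, then $\mathcal N$ is a full-dimensional polytope.

## III. The Selected Price

Let $x^*$ be the unique point of $\mathcal X\cap\{Ax=\ell^*\}$ such that $\langle F(x^*),x-x^*\rangle\le0$ on that set. Let $T$ be the tangent cone of $\mathcal X$ at $x^*$, with dual cone $T^*=\{s:\langle s,y\rangle\ge0\ \forall y\in T\}$. Define
$$s(\alpha)=A^\top\alpha-F(x^*).$$
Thus $\langle s(\alpha),y\rangle$ is the players' marginal loss from deviating in direction $y$. We factor out the deviations that are free at every price in $\mathcal N$:
$$\mathcal C=\{y\in T:\langle s(\alpha),y\rangle=0\ \ \forall\alpha\in\mathcal N\},\qquad H=\mathcal C^\perp,\qquad Q=\Pi_HT.$$
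Let $Q^*=T^*\cap H$ be the dual of $Q$ in $H$. Interiors of $Q$ and $Q^*$ are taken in $H$. These objects split over the players, so $H=\prod_nH_n$ and $Q=\prod_nQ_n$. Finally, let $V=\operatorname{span}(\mathcal N-\mathcal N)$.

**Definition 1.** For $s\in Q^*$, the *reflected walk* is the Markov chain
$$W_{k+1}=\Pi_Q(W_k-s+\Pi_HM_{k+1}).\tag{2}$$
For $s\in\operatorname{int}Q^*$, let $m(s)$ be its stationary mean. The *center* $\alpha^\circ$ is the zero in $\operatorname{ri}\mathcal N$ of
$$h(\alpha)=\Pi_VA\,m(s(\alpha)).$$

Lemmas 3–5 show that $m$ is well defined and that the center exists and is unique. It depends on the rewards only through $x^*$ and $F(x^*)$.

### A. Performance Guarantees

Our first result locates the threshold for selection.

**Theorem 1.** Under Assumptions 1–4, with probability 1, $\|x_t-x^*\|^2=O(\eta_t\log t)$ and $\alpha_t$ converges to a point of $\mathcal N$.

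(a) If $a+b\le1$, the limit is $\alpha^\circ$, and
$$\|\alpha_t-\alpha^\circ\|^2=\begin{cases}\tilde O(t^{-\min\{a,b\}}),&a+b<1,\\ O(t^{-c})\ \text{ for some }c>0,&a+b=1.\end{cases}$$
Moreover, $\|\Pi_V(Ax_t-\ell^*)\|=\tilde O(\eta_t)$.

(b) If $a+b>1$, the support of the law of the limit is all of $\mathcal N$.

**Remark 1.** All step sizes allowed in [1] fall under (b). The manager can always enforce (a) by taking $b\le1-a$. If $\mathcal N$ is full-dimensional, it then obtains $\|Ax_t-\ell^*\|^2=\tilde O(t^{-2a})$.

The second result identifies the center. Let $\alpha^\circ_\nu$ denote the center when the noise is $\nu M_t$. When $\mathcal X$ is a box, let $J$ be the set of coordinates $j$ for which $s_j$ is not identically zero on $\mathcal N$. For $j\in J$, the coordinate $x_j^*$ is an endpoint of its interval. Put $S^j_k=\pm(M^j_1+\dots+M_k^j)$, with the plus sign at a lower endpoint and the minus sign at an upper one.

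**Theorem 2.** Let Assumptions 1–3 hold.

(a) If $\mathcal X$ is a box, $\alpha^\circ$ is the unique minimizer over $\operatorname{ri}\mathcal N$ of
$$\Psi(\alpha)=\sum_{j\in J}\sum_{k\ge1}\mathbb E\Big[\big(S_k^j/k-|s_j(\alpha)|\big)_+^2\Big].$$

(b) If the noise of player $n$ has covariance $\sigma_n^2I$, then as $\nu\to\infty$, $\alpha_\nu^\circ$ tends to the unique minimizer over $\mathcal N$ of
$$\Psi_\infty(\alpha)=\sum_{n:\,H_n\ne\{0\}}\sigma_n^2\log\int_{Q_n}e^{-\langle s_n(\alpha),w\rangle}\,dw.$$
If the $\mathcal X_n$ are simple polytopes, such as boxes or simplices, this point maximizes the Nash product
$$\prod_n\ \prod_{f\text{ a unit edge direction of }Q_n}\langle s_n(\alpha),f\rangle^{\sigma_n^2}.$$

(c) If $\mathcal X$ is a box and $M_1^j$ is Gaussian with variance $\sigma_j^2$, then as $\nu\to0$, $\alpha^\circ_\nu$ tends to the unique point of $\mathcal N$ that lexicographically maximizes the increasingly sorted list $(|s_j(\alpha)|/\sigma_j)_{j\in J}$.

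## IV. Convergence Analysis

We first construct the center, then show that the iterates approach $\{x^*\}\times\mathcal N$, and finally study their motion along this set. We use Hoffman's bound [19]: the distance from $z$ to a fixed nonempty polyhedron $\{Bz\le q\}$ is at most $C\|(Bz-q)_+\|$.

**Lemma 3.**

(a) $\mathcal N=\{\alpha:s(\alpha)\in T^*\}$ is a nonempty polytope, and $x^*(\alpha)=x^*$ on it.

(b) $A^\top V\subset H$, $s(\mathcal N)\subset Q^*$, and $Q$ has nonempty interior. A point $\alpha\in\mathcal N$ lies in $\operatorname{ri}\mathcal N$ if and only if $s(\alpha)\in\operatorname{int}Q^*$. In that case there is $c=c(\alpha)$ such that
$$\langle s(\alpha),y\rangle\ge c\operatorname{dist}(y,\mathcal C)\ge c\|\Pi_Hy\|\qquad(y\in T).\tag{3}$$

(c) The map $y(\alpha)=\Pi_{\mathcal X}(x^*-s(\alpha))-x^*$ is Lipschitz and vanishes on $\mathcal N$. It satisfies $\langle s(\alpha),y(\alpha)\rangle\le-\|y(\alpha)\|^2$ and $\|y(\alpha)\|\ge c\min\{\operatorname{dist}(\alpha,\mathcal N),1\}$.

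(d) There is $\bar y\in\mathcal C$ such that $\|\Pi_H\Pi_Tz-\Pi_Q\Pi_Hz\|\le\langle \bar y,\Pi_Tz-z\rangle$ for all $z$.

*Proof.* (a) The NE $x^*(\alpha)$ is the unique $x\in\mathcal X$ with $\langle A^\top\alpha-F(x),x'-x\rangle\ge0$ for all $x'\in\mathcal X$. If it meets the target, it therefore equals $x^*$. Also, $x^*(\alpha)=x^*$ means exactly that $s(\alpha)\in T^*$. The set is nonempty by [1, Lemma 3]. For $\alpha\in\mathcal N$ and $x\in\mathcal X$, we have $\langle\alpha,Ax-\ell^*\rangle\ge\langle F(x^*),x-x^*\rangle\ge-C$. Since $A\mathcal X-\ell^*$ contains a ball around $0$, $\mathcal N$ is bounded.

(b) The first three claims hold because $s(\mathcal N)\subset H$ and $T$ has nonempty interior. Let $\alpha\in\operatorname{ri}\mathcal N$ and $y\in T$. The affine function $\langle s(\cdot),y\rangle$ is nonnegative on $\mathcal N$, so it vanishes on $\mathcal N$ if it vanishes at $\alpha$. Hence $\mathcal C=\{y\in T:\langle s(\alpha),y\rangle\le0\}$. Hoffman's bound gives (3), which implies $s(\alpha)\in\operatorname{int}Q^*$. Conversely, if $s(\alpha)\in\operatorname{int}Q^*$, then $s(\alpha+v)\in Q^*$ for all small $v\in V$.

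(c) All claims but the last follow from (a) and the basic properties of projections. The sets $\mathcal X-x^*$ and $T$ agree near $0$. So if $\|y(\alpha)\|$ is below a fixed constant, then $y(\alpha)=\Pi_T(-s(\alpha))$. The norm of this vector is $\operatorname{dist}(s(\alpha),T^*)$, and Hoffman's bound applies.

(d) Write $T=\{y:\langle g_i,y\rangle\ge0,\ i\in I\}$, and let $I_0=\{i:g_i\in H\}$. Each other $g_i$ is nonnegative and not identically zero on $\mathcal C$. Choose $\bar y\in\mathcal C$ with $\langle g_i,\bar y\rangle\ge\|g_i\|$ for all $i\notin I_0$. Adding large multiples of $\bar y$ shows that the constraints in $I_0$ define the cone $T+H^\perp=Q\oplus H^\perp$.

Write $\Pi_Tz=z+\sum_i\lambda_ig_i$ with $\lambda_i\ge0$ and complementary slackness, and put $p=\sum_{i\notin I_0}\lambda_ig_i$. The same optimality conditions give $\Pi_Tz=\Pi_{Q\oplus H^\perp}(z+p)$. Hence $\Pi_H\Pi_Tz=\Pi_Q\Pi_H(z+p)$. Finally, $\|p\|\le\langle \bar y,p\rangle=\langle \bar y,\Pi_Tz-z\rangle$. ∎

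### A. The Reflected Walk

Let $S$ be closed and convex, $\Delta=z-z'$, and $\Delta^+=\Pi_S(z+\zeta-f)-\Pi_S(z'+\zeta)$. Firm non-expansiveness gives $\|\Delta^+\|^2\le\langle\Delta^+,\Delta-f\rangle$, that is,
$$2\langle f,\Delta^+\rangle\le\|\Delta\|^2-\|\Delta^+\|^2-\|\Delta^+-\Delta\|^2.\tag{4}$$
We also use, for $w\neq0$,
$$\|w+\zeta\|-\|w\|\le\min\Big\{\|\zeta\|,\ \frac{\langle w,\zeta\rangle}{\|w\|}+\frac{\|\zeta\|^2}{2\|w\|}\Big\}.\tag{5}$$

**Lemma 4.** Let $s,s'\in\operatorname{int}Q^*$.

(a) The walk has a unique invariant law $\pi_s$. Started at $w$, it satisfies $\|\mathbb E_wW_k-m(s)\|\le Ce^{\|w\|-ck}$, with constants depending on $s$.

(b) The map $m$ is continuous, and $2\langle s,m(s)\rangle\le\mathbb E\|\Pi_HM_1\|^2+\|s\|^2$.

(c) $\langle s-s',m(s)-m(s')\rangle<0$ if $s\ne s'$.

(d) $\int\|w\|\,d\pi_s\to\infty$ as $s$ tends to a boundary point of $Q^*$.

*Proof.* (a) We use Harris' theorem [20]. Suppose a kernel $\mathcal P$ satisfies $\mathcal Pf\le\theta f+C$ with $f\ge1$ and $\theta<1$, and that on each sublevel set of $f$ the laws $\mathcal P(w,\cdot)$ dominate a common nonzero measure. Then there is a unique invariant law $\pi$, it satisfies $\pi f\le C/(1-\theta)$, and $|\mathcal P^k\phi(w)-\pi\phi|\le C'e^{-ck}f(w)$ whenever $|\phi|\le f$.

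Take $f(w)=e^{\lambda\|w\|}$. We have $\langle s,w\rangle\ge c\|w\|$ on $Q$. By (5) and dominated convergence,
$$\limsup_{\|w\|\to\infty}\mathcal Pf(w)/f(w)\le e^{C\lambda^2-c\lambda},$$
which is less than $1$ for a small $\lambda\le1$. This gives the drift condition, locally uniformly in $s$. The walk jumps to $0$ whenever $w-s+\Pi_HM_1\in-Q^*$. By full support, the probability of this event is bounded below on bounded sets.

(b) A weak limit of $\pi_{s_i}$ along $s_i\to s$ is invariant for $s$, because the update is jointly continuous. Uniqueness and the locally uniform exponential moments give continuity of $m$. For the inequality, take stationary expectations in $\|W_1\|^2\le\|W_0-s+\Pi_HM_1\|^2$.

(c) Run both walks from $0$ with the same noise, and let $\Delta_k$ be their difference. With some probability $p>0$, both $\Pi_HM_{k+1}-s$ and $\Pi_HM_{k+1}-s'$ lie in $Q$. Then neither walk is projected, and $\Delta_{k+1}-\Delta_k=s'-s$. Summing (4) gives
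$$\frac2k\sum_{j=1}^k\langle s-s',\mathbb E\Delta_j\rangle\le-p\|s-s'\|^2.$$
Now let $k\to\infty$.

(d) Otherwise, tightness gives an invariant law at a boundary point $s$. Choose $y\in Q\setminus\{0\}$ with $\langle s,y\rangle=0$. The push $p=W_1-(W_0-s+\Pi_HM_1)$ lies in $Q^*$ and has norm at most $\|\Pi_HM_1-s\|$. In stationarity, $\langle y,W_1\rangle-\langle y,W_0\rangle$ is an integrable difference of identically distributed variables, so it has mean zero by truncation. Hence $\mathbb E\langle y,p\rangle=0$. But $\langle y,p\rangle\ge0$, with strict inequality on the event $W_0-s+\Pi_HM_1\in-\operatorname{int}Q^*$. This event has positive probability, a contradiction. ∎

The drift is therefore monotone and repels the price from the boundary of $\mathcal N$.

**Lemma 5.** The map $h$ has exactly one zero in $\operatorname{ri}\mathcal N$.

*Proof.* Uniqueness follows from Lemma 4(c), since $s$ is injective. For existence, assume $V\neq\{0\}$ and fix $\alpha'\in\operatorname{ri}\mathcal N$. By Lemma 4(b) and (3),
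$$\langle h(\alpha),\alpha-\alpha'\rangle=\langle s(\alpha)-s(\alpha'),m(s(\alpha))\rangle\le C-c\int\|w\|\,d\pi_{s(\alpha)}.$$
By Lemma 4(d), this is negative on the relative boundary of $\mathcal N'=\alpha'+\theta(\mathcal N-\alpha')$ when $\theta<1$ is close to $1$. By Brouwer's theorem, $\alpha\mapsto\Pi_{\mathcal N'}(\alpha+h(\alpha))$ has a fixed point in $\mathcal N'$. That point satisfies $\langle h(\alpha),\alpha-\alpha'\rangle\ge0$. It thus lies in $\operatorname{ri}\mathcal N'$, which forces $h(\alpha)=0$. ∎

### B. Convergence to the Set of Prices

The step sizes need not be square-summable, so we argue pathwise with two elementary lemmas.

**Lemma 6.** For large $t$, $\|M_t\|^2\le C\log t$. Next, for each $\tau$ let $\lambda_\tau>0$ be deterministic. Let $\xi_t,\varsigma_t$ be adapted sequences, possibly depending on $\tau$, with $\mathbb E[e^{\lambda\xi_{t+1}}\mid\mathcal F_t]\le e^{\lambda^2\varsigma_t^2}$ for all real $\lambda$. Then for large $\tau$, all $j\in[\tau,2\tau]$ and all $t>j$,
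$$\Big|\sum_{k=j}^{t-1}\xi_{k+1}\Big|\le\lambda_\tau\sum_{k=j}^{t-1}\varsigma_k^2+\frac{3\log\tau}{\lambda_\tau}.$$

*Proof.* The first claim follows from sub-Gaussian tails and the Borel–Cantelli lemma. For the second, apply the maximal inequality to the supermartingales $\exp\sum_k(\pm\lambda_\tau\xi_{k+1}-\lambda_\tau^2\varsigma_k^2)$. The failure probability at $\tau$ is at most $2(\tau+1)\tau^{-3}$, which is summable. ∎

We apply this lemma to centered functions of $M_{t+1}$ that are bounded or Lipschitz. In these cases $\varsigma_t$ is a constant multiple of the bound or the Lipschitz constant.

**Lemma 7.** Let $\lambda_t\asymp t^{-p}$ with $0<p<1$, and $B_t\asymp t^{-p'}\log t$ with $p'>0$. Suppose $u_t\ge0$ and, for large $t$ and $j$,
$$u_{t+1}\le u_t-\lambda_t\min\{u_t,1\}+O(\lambda_tB_t)+\theta_t,\qquad \sup_{t>j}\sum_{k=j}^{t-1}\theta_k\le O(B_j).$$
Then $u_t=O(B_t)$.

*Proof.* For large $t$, we have $u_{t+1}\le u_t+\theta_t$ if $u_t\ge1$, and $u_{t+1}\le2+\theta_t$ otherwise. Hence $u_t$ is bounded, and $\min\{u_t,1\}$ is at least a fixed multiple of $u_t$. Unroll the resulting linear recursion from $\lceil t/2\rceil$ to $t$. The initial term decays faster than any power, and the terms $\lambda_kB_k$ contribute $O(B_t)$. The $\theta_k$ receive increasing weights in $[0,1]$, so summation by parts bounds their contribution above by $O(B_t)$. ∎

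From now on, let
$$e_t=x_t-x^*,\qquad D_t=\operatorname{dist}(\alpha_t,\mathcal N),\qquad \rho_t^2=\max\{\eta_t,\epsilon_t\}\log t.$$

**Lemma 8.** For all $a,b\in(0,1)$, $D_t=O(\rho_t)$ and $\|e_t\|^2=O(\eta_t\log t)$.

*Proof.* We compare $x_t$ with a point that moves away from $x^*$ when the price is wrong. For a small $\kappa\in(0,1)$, put
$$\kappa_t=\kappa\min\{1,\eta_t/\epsilon_t\},\qquad y_t=y(\alpha_{t+1}),\qquad z_t=x^*+\kappa_ty_t\in\mathcal X,$$
$$u_t=D_{t+1}^2+\frac{\epsilon_t}{\eta_{t-1}}\|x_t-z_t\|^2.$$
Let $\delta_t=x_{t+1}-x_t$ and $G_t=F(x_t)-F(x^*)+\epsilon_tA^\top Ae_t$, so that $F(x_t)-A^\top\alpha_t=G_t-s(\alpha_{t+1})$. Below, $t$ is large and $C$ does not depend on $\kappa$.

The projection inequality and Lemma 3(c) give
$$\frac{\|x_{t+1}-z_t\|^2-\|x_t-z_t\|^2+\|\delta_t\|^2}{2\eta_t}\le\langle G_t+M_{t+1},x_{t+1}-z_t\rangle-\langle s(\alpha_{t+1}),e_{t+1}\rangle-\kappa_t\|y_t\|^2.$$
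Since $\langle s(\Pi_{\mathcal N}\alpha_{t+1}),e_{t+1}\rangle\ge0$, the price update gives
$$\frac{D_{t+2}^2-D_{t+1}^2}{2\epsilon_{t+1}}\le\langle s(\alpha_{t+1}),e_{t+1}\rangle+C\epsilon_t\|e_{t+1}\|^2.$$
We have $\|y_{t+1}-y_t\|\le C\epsilon_{t+1}\|e_{t+1}\|$ and $|\kappa_{t+1}-\kappa_t|\le C\kappa_t/t$. Therefore $\|z_{t+1}-z_t\|\le C\kappa\eta_t(\|e_{t+1}\|+\kappa_t\|y_t\|)$, and
$$\|x_{t+1}-z_{t+1}\|^2\le\|x_{t+1}-z_t\|^2+C\kappa\eta_t(\|e_{t+1}\|^2+\kappa_t^2\|y_t\|^2).$$
Also $\epsilon_{t+1}/\eta_t-\epsilon_t/\eta_{t-1}=o(\epsilon_t)$. Combining these estimates,
$$\frac{u_{t+1}-u_t}{\epsilon_{t+1}}\le2\langle G_t+M_{t+1},x_{t+1}-z_t\rangle-\frac{\|\delta_t\|^2}{\eta_t}-2\kappa_t\|y_t\|^2+C\kappa\big(\|e_t\|^2+\|\delta_t\|^2+\kappa_t^2\|y_t\|^2\big).$$
Young's inequality and Assumption 1 give
$$2\langle G_t+M_{t+1},\delta_t\rangle\le\frac{\|\delta_t\|^2}{2\eta_t}+C\eta_t\log t,\qquad 2\langle G_t,x_t-z_t\rangle\le-\mu\|e_t\|^2+C\kappa_t^2\|y_t\|^2.$$
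Since $\kappa_t\le\kappa$, we can fix $\kappa$ so small that
$$\frac{u_{t+1}-u_t}{\epsilon_{t+1}}\le-\frac\mu2\|e_t\|^2-\kappa_t\|y_t\|^2+2\langle M_{t+1},x_t-z_t\rangle+C\eta_t\log t.$$
By Lemma 3(c), the first two terms sum to at most $-2c\|x_t-z_t\|^2-c\kappa_t\min\{D_{t+1}^2,1\}$. Set
$$\theta_t=\epsilon_{t+1}\big(2\langle M_{t+1},x_t-z_t\rangle-c\|x_t-z_t\|^2\big).$$
Lemma 6, with $\lambda_\tau$ a small multiple of $1/\epsilon_\tau$, gives $\sum_{k=\tau}^{t-1}\theta_k\le C\epsilon_\tau\log\tau$. Lemma 7 now applies with $\lambda_t\asymp\min\{\eta_t,\epsilon_t\}$ and $B_t=\rho_t^2$. Thus $u_t=O(\rho_t^2)$, which bounds $D_t$.

If $b\le a$, this makes both $\|x_t-z_t\|^2$ and $\kappa_t^2\|y_t\|^2$ of order $O(\eta_t\log t)$, and we are done. If $a<b$, then $D_t^2=O(\eta_t\log t)$. Using $-\langle s(\alpha_t),e_t\rangle\le CD_t\|e_t\|$ in (1), we get
$$\|e_{t+1}\|^2\le(1-\mu\eta_t)\|e_t\|^2+2\eta_t\langle M_{t+1},e_t\rangle+O(\eta_t^2\log t).$$
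Apply Lemmas 6 and 7 again, with $\theta_t=\eta_t(2\langle M_{t+1},e_t\rangle-\frac\mu2\|e_t\|^2)$ and $B_t=\eta_t\log t$. ∎

### C. Motion Along the Set of Prices

In this subsection $a+b\le1$. Put $s^\circ=s(\alpha^\circ)$, $m^\circ=m(s^\circ)$, and
$$Y_t=e_t/\eta_{t-1},\qquad v_t=\Pi_V(\alpha_{t+1}-\alpha^\circ),\qquad\gamma_t=\epsilon_{t+1}\eta_t.$$
By Lemmas 6 and 8, the argument of the projection in (1) tends to $x^*$, where $\mathcal X$ agrees with $x^*+T$. So for large $t$,
$$Y_{t+1}=\Pi_T(Y_t-s^\circ-A^\top v_t-q_t+M_{t+1}),\qquad v_{t+1}=v_t+\gamma_t\Pi_VAY_{t+1},\tag{6}$$
where
$$q_t=A^\top(\alpha_t-\alpha^\circ-v_t)-F(x_t)+F(x^*)-(\eta_t^{-1}-\eta_{t-1}^{-1})e_t.$$
Since $\|\alpha_t-\alpha^\circ-v_t\|\le C\epsilon_t+D_{t+1}$, Lemma 8 gives
$$q_t=O(\rho_t),\qquad v_t=O(1),\qquad\gamma_t\big(\|Y_t\|^2+\|Y_{t+1}\|^2\big)=O(\rho_t^2).\tag{7}$$

Averaging $Y_t$ directly is difficult, because the walk has no invariant law at the boundary of $\mathcal N$. We instead average a *shadow process*, which has the same noise and the same error $q_t$ but always faces the price $\alpha^\circ$. For each $\tau$, define
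$$\hat Y_\tau=0,\qquad\hat Y_{t+1}=\Pi_T(\hat Y_t-s^\circ-q_t+M_{t+1}),\qquad\hat W_t=\Pi_H\hat Y_t.$$
The next lemma keeps such a process near $\mathcal C$.

**Lemma 9.** Let $s_t\to s^\circ$ almost surely. For each $\tau$, let $Z_t\in T$ be adapted, and suppose that $Z_{t+1}=\Pi_T(Z_t-s_t+M_{t+1})$ on $[\tau,2\tau)$ for large $\tau$. Then for large $\tau$, $\|\Pi_HZ_t\|\le2\log^2\tau$ whenever $\tau+C\|Z_\tau\|\le t\le2\tau$.

*Proof.* Let $U_t=Z_t-\Pi_{\mathcal C}Z_t$, so that $\|\Pi_HZ_t\|\le\|U_t\|\le\|Z_t\|$. Since $\mathcal C\subset T$, we have $\|U_{t+1}\|\le\|U_t-s_t+M_{t+1}\|$. By (3), $\langle s^\circ,U_t\rangle\ge c\|U_t\|$. Whenever $\|U_t\|\ge\log^2\tau$, (5) therefore gives
$$\|U_{t+1}\|\le\|U_t\|-c/2+\langle U_t/\|U_t\|,M_{t+1}\rangle.$$
Apply Lemma 6 with a small constant $\lambda_\tau$. If $\|U_k\|\ge\log^2\tau$ for all $j\le k<t$, then
$$\|U_t\|\le\|U_j\|-c(t-j)/4+C\log\tau.$$
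The lower bound on $t$ rules out staying above $\log^2\tau$ throughout $[\tau,t]$. One step raises $\|U_k\|$ by at most $C\sqrt{\log\tau}$. Starting the last display just after the last visit below $\log^2\tau$ proves the claim. ∎

We work on windows of constant length on the third time scale. Let
$$l=\lceil\tau^{a+b}\rceil,\qquad\tau^+=\tau+l\le2\tau,\qquad\bar v_\tau=\max_{\tau\le t\le\tau^+}\|v_t\|.$$
Then $\gamma_t\asymp1/l$ on $[\tau,\tau^+]$, and $1/l=O(\rho_\tau^4)$.

**Lemma 10.** Uniformly in $t\in[\tau,\tau^+]$,
$$\sum_{k=\tau}^{t-1}\gamma_k\langle A^\top v_k,\hat Y_{k+1}\rangle=\tilde O(\rho_\tau\bar v_\tau+\rho_\tau^2).$$

*Proof.* Since $A^\top v_k\in H$ and $h(\alpha^\circ)=0$, we may replace $\hat Y_{k+1}$ by $\hat W_{k+1}-m^\circ$. By Lemma 9, $\|\hat W_k\|\le2\log^2\tau$ on the window.

We first compare $\hat W$ with the exact walk. Let $\tilde W_{k+1}=\Pi_Q(\hat W_k-s^\circ+\Pi_HM_{k+1})$. Lemma 3(d) and $\langle \bar y,s^\circ\rangle=0$ give
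$$\|\hat W_{k+1}-\tilde W_{k+1}\|\le\|q_k\|+\langle \bar y,\hat Y_{k+1}-\hat Y_k+q_k-M_{k+1}\rangle.\tag{8}$$
Let $R$ be the maximum of $\|\hat Y_k\|$ on the window. Since $\langle s^\circ,\hat Y_k\rangle\ge0$,
$$\|\hat Y_{k+1}\|^2\le\|\hat Y_k\|^2+2\|q_k\|R+2\langle\hat Y_k,M_{k+1}\rangle+C\log\tau.$$
Lemma 6, with $\lambda_\tau$ a small multiple of $1/l$, yields $R^2\le R^2/2+O(l\rho_\tau R+l\log\tau)$. Hence $R=O(l\rho_\tau)$. The same lemma gives $\sum_k\langle \bar y,M_{k+1}\rangle=O(\sqrt l\log\tau)$. Summing (8),
$$\sum_{k=\tau}^{\tau^+-1}\|\hat W_{k+1}-\tilde W_{k+1}\|=O(l\rho_\tau).\tag{9}$$

Let $\mathcal P$ be the kernel of (2) at $s^\circ$, let $L=\lceil\log^3\tau\rceil$, and put
$$\phi(w)=\sum_{j=0}^{L-1}(\mathbb E_wW_j-m^\circ).$$
The walk is non-expansive in its initial point. So $\phi$ and $\mathcal P\phi$ are $L$-Lipschitz and bounded by $L(\|w\|+C)$. For $\|w\|\le2\log^2\tau$, Lemma 4(a) gives $w-m^\circ=\phi(w)-\mathcal P\phi(w)+O(1/\tau)$. Therefore
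$$\begin{aligned}\hat W_{k+1}-m^\circ={}&[\phi(\hat W_{k+1})-\phi(\tilde W_{k+1})]+[\phi(\tilde W_{k+1})-\mathcal P\phi(\hat W_k)]\\&+[\mathcal P\phi(\hat W_k)-\mathcal P\phi(\hat W_{k+1})]+O(1/\tau).\end{aligned}$$
Take the inner product with $\gamma_kA^\top v_k$ and sum over $k$.

- By (9), the first bracket contributes $O(L\rho_\tau\bar v_\tau)$.
- The second gives martingale differences with $\sum_k\varsigma_k^2\le CL^2\bar v_\tau^2/l$. By Lemma 6 with $\lambda_\tau=\rho_\tau^{-2}$, it contributes $\tilde O(\rho_\tau^2)$.
- For the third, sum by parts. The size and total variation of $\gamma_kv_k$ on the window are $O(\epsilon_\tau)$, because $\|v_{k+1}-v_k\|\le C\epsilon_k$. The contribution is $\tilde O(\rho_\tau^2)$.

The remainder contributes $O(1/\tau)=O(\rho_\tau^2)$. ∎

We now compare the true process with its shadow.

**Lemma 11.** There is $\beta_\tau=\tau^{-\min\{a,b\}/2}\log^C\tau$ such that, for large $\tau$ and all $t\in[\tau,\tau^+]$,
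$$\|v_t\|^2+c\sum_{k=\tau}^{t-1}\gamma_k\|v_k\|^2\le\|v_\tau\|^2+\beta_\tau(\bar v_\tau+\beta_\tau).\tag{10}$$

*Proof.* Let $\Delta_k=Y_k-\hat Y_k$. Let $I_{k+1}$ indicate that $T$ contains the ball of radius $1+\max_{\mathcal N}\|s\|$ around $M_{k+1}$. Its mean $p$ is positive, since $T$ has nonempty interior. For large $k$, if $I_{k+1}=1$ then neither process is projected, and $\Delta_{k+1}-\Delta_k=-A^\top v_k$. By (4) and the rank condition,
$$2\langle A^\top v_k,\Delta_{k+1}\rangle\le\|\Delta_k\|^2-\|\Delta_{k+1}\|^2-cI_{k+1}\|v_k\|^2.$$
By (6) and (7),
$$\|v_{k+1}\|^2=\|v_k\|^2+2\gamma_k\langle A^\top v_k,\Delta_{k+1}+\hat Y_{k+1}\rangle+O(\gamma_k\rho_\tau^2).$$
Combine these and sum over $k$. As $\gamma_k$ decreases,
$$\sum_k\gamma_k(\|\Delta_k\|^2-\|\Delta_{k+1}\|^2)\le\gamma_\tau\|Y_\tau\|^2=O(\rho_\tau^2).$$
Lemma 10 bounds the terms containing $\hat Y_{k+1}$. Finally, Lemma 6 with $\lambda_\tau=\rho_\tau^{-2}$ lets us replace $I_{k+1}$ by $p$ at a cost of $\tilde O(\rho_\tau^2)$. An extra power of $\log\tau$ absorbs the random constants. ∎

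## V. A Solved Example

Take the first application with $N=2$, $k=1$ and $a+b\le1$. Then $\mathcal N=[p_-,p_+]$, where $p_-=\omega_2$ and $p_+=\omega_1-1$, and player 1 receives the unit. Let the noise of player $n$ be Gaussian with standard deviation $\nu\sigma_n$. With $Z$ standard Gaussian, put
$$f_n(u)=\sum_{k\ge1}\mathbb E(\nu\sigma_nZ/\sqrt k-u)_+.$$
By Theorems 1 and 2(a), from every initialization the price converges to the solution of
$$f_1(p_+-\alpha)=f_2(\alpha-p_-).$$
Equal variances give the midpoint. In general,
$$\lim_{\nu\to\infty}\alpha_\nu^\circ=\frac{\sigma_1^2p_-+\sigma_2^2p_+}{\sigma_1^2+\sigma_2^2},\qquad\lim_{\nu\to0}\alpha_\nu^\circ=\frac{\sigma_1p_-+\sigma_2p_+}{\sigma_1+\sigma_2}.$$
A winner with noisier gradients pays less.

Learning rates also matter. If player $n$ uses steps $c_n\eta_t$, the substitution $x_n=\sqrt{c_n}\,\tilde x_n$ restores (1) and preserves Assumptions 1–3. The equation for the price becomes $c_1f_1(p_+-\alpha)=c_2f_2(\alpha-p_-)$, whose solution tends to $p_-$ as $c_1\to\infty$. The winner can thus lower its bill permanently by learning faster. The robustness to manipulation conjectured in [1], for step sizes with $a+b>1$, therefore does not extend to $a+b\le1$.

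## VI. Conclusion

When many prices enforce the manager's target, the algorithm selects a deterministic one exactly when $\sum_t\epsilon_t\eta_t=\infty$. The selected price balances the displacements that noise causes at the boundaries of the action sets. The manager finds it without knowing the game, the action sets or the noise law.

Two cases remain open. Curved boundaries should add another displacement of order $\eta_t$, and we do not know whether the resulting drift is monotone. With bounded noise, the drift can vanish on a relatively open set of prices, so selection may be only partial.

## Appendix: Proofs from Section III

### A. Proof of Theorem 1

Lemma 8 gives the bound on $x_t-x^*$.

(a) Taking the maximum over $t$ in (10) gives $\bar v_\tau\le\|v_\tau\|+2\beta_\tau$. Apply this with any $k\in[\tau,\tau^+]$ in place of $\tau$. Since $\tau^+\le k^+$, we obtain $\|v_k\|^2\ge\frac12\|v_{\tau^+}\|^2-4\beta_\tau^2$. Insert both estimates in (10) at $t=\tau^+$, where $\sum_k\gamma_k\asymp1$. This yields $(1+c)\|v_{\tau^+}\|^2\le(\|v_\tau\|+C\beta_\tau)^2$, so
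$$\|v_{\tau^+}\|\le\theta\|v_\tau\|+C\beta_\tau$$
for a deterministic $\theta<1$.

Iterate along $\tau_{i+1}=\tau_i^+$. If $a+b<1$, then $\beta_{\tau_{i+1}}/\beta_{\tau_i}\to1$, and hence $\|v_{\tau_i}\|=O(\beta_{\tau_i})$. If $a+b=1$, then $\tau_{i+1}=2\tau_i$, and hence $\|v_{\tau_i}\|=O(\tau_i^{-c})$. The bound on $\bar v_\tau$ covers the intermediate times. The rates follow from $\|\alpha_{t+1}-\alpha^\circ\|\le\|v_t\|+D_{t+1}$.

Now $s^\circ+A^\top v_t+q_t\to s^\circ$, so Lemma 9 applies to $Y_t$ itself. Since $\|Y_\tau\|=o(\tau)$, it gives $\Pi_HY_t=\tilde O(1)$. Therefore
$$\Pi_V(Ax_t-\ell^*)=\eta_{t-1}\Pi_VA\Pi_HY_t=\tilde O(\eta_t).$$

(b) Fix $\alpha^*\in\mathcal N$ and let $u_t=\|\alpha_t-\alpha^*\|^2+(\epsilon_{t-1}/\eta_{t-1})\|e_t\|^2$. By (1),
$$\|\alpha_{t+1}-\alpha^*\|^2\le\|\alpha_t-\alpha^*\|^2+2\epsilon_t\langle\alpha_t-\alpha^*,Ae_t\rangle+C\epsilon_t^2\|e_t\|^2,$$
$$\mathbb E[\|e_{t+1}\|^2\mid\mathcal F_t]\le(1-2\mu\eta_t)\|e_t\|^2-2\eta_t\langle\alpha_t-\alpha^*,Ae_t\rangle+C\eta_t^2(1+u_t).$$
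The cross terms cancel in $u_{t+1}$, and $\epsilon_t/\eta_t-\epsilon_{t-1}/\eta_{t-1}=o(\epsilon_t)$. So after a deterministic time,
$$\mathbb E[1+u_{t+1}\mid\mathcal F_t]\le(1+C\epsilon_t\eta_t)(1+u_t).$$
Let $P_t=\prod_{k\ge t}(1+C\epsilon_k\eta_k)$, which tends to $1$ because $a+b>1$. Then $P_t(1+u_t)$ is a nonnegative supermartingale, and $u_t$ converges. Taking differences over the vertices $\alpha^*$ of $\mathcal N$ shows that $\Pi_V\alpha_t$ converges. Since $D_t\to0$, $\alpha_t$ has a limit $\alpha_\infty\in\mathcal N$. By Fatou's lemma, for every sufficiently large deterministic $\tau$,
$$\mathbb E[\|\alpha_\infty-\alpha^*\|^2\mid\mathcal F_\tau]\le P_\tau(1+u_\tau)-1.\tag{11}$$

If $\tau$ is large enough, some $x\in\mathcal X$ satisfies $Ax-\ell^*=(\alpha^*-\alpha_1)/\sum_{t=1}^{\tau-1}\epsilon_t$. The path $x_1=\dots=x_{\tau-1}=x$, $x_\tau=x^*$ gives $u_\tau=0$. The map from $(M_1,\dots,M_\tau)$ to $(x_1,\dots,x_\tau)$ is continuous and onto $\mathcal X^\tau$. By full support, $u_\tau$ is arbitrarily small with positive probability. Markov's inequality and (11) then give positive probability to every neighborhood of $\alpha^*$. ∎

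### B. Proof of Theorem 2

(a) For a box, $H=\mathbb R^J$ and $Q$ is an orthant. Up to sign, coordinate $j$ of (2) is a Lindley recursion. Its invariant law is that of $\sup_{k\ge0}(S_k^j-k|s_j|)$. Spitzer's identity [11] gives $\mathbb E\sup_{k\geq 0}R_k=\sum_{k\geq1}\mathbb E(R_k)_+/k$ for a random walk $R_k$ started at $0$. So the stationary mean is $f_j(|s_j|)$, where
$$f_j(u)=\sum_{k\ge1}\mathbb E(S_k^j/k-u)_+.$$
The functions $|s_j|$ are affine on $\mathcal N$. For $\alpha\in\operatorname{ri}\mathcal N$ and $\alpha',\alpha''\in\mathcal N$,
$$\langle h(\alpha),\alpha'-\alpha''\rangle=\sum_{j\in J}f_j(|s_j(\alpha)|)\big(|s_j(\alpha')|-|s_j(\alpha'')|\big).\tag{12}$$
Sub-Gaussian tails justify differentiating $\Psi$ term by term on $\operatorname{ri}\mathcal N$. Its gradient along $V$ is $-2h$. Since $\Psi$ is convex, Lemma 5 completes the proof.

(b) We use two standard facts about normal reflection in a convex polyhedron with nonempty interior. First, the Skorokhod map is Lipschitz in the uniform norm on bounded time intervals, and acts on step paths by projecting after each jump [21]. Second, reflected Brownian motion with drift $-s$ and covariance $\sigma^2I$ has the unique invariant density proportional to $e^{-2\langle s,w\rangle/\sigma^2}$ when this function is integrable (see, e.g., [22]).

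Fix $s\in\operatorname{int}Q^*$ and a player $n$. Let $W$ be that player's component of the stationary walk with parameter $\delta s$. It is itself a reflected walk on $Q_n$, so the argument of Lemma 4(b) gives
$$2\,\mathbb E\langle s_n,\delta W_0\rangle\le\sigma_n^2\dim H_n+\delta^2\|s_n\|^2.\tag{13}$$
Hence $\delta W_0$ is tight as $\delta\to0$. Along any weakly convergent subsequence, Donsker's theorem and the first fact show that $(\delta W_{\lfloor u/\delta^2\rfloor})_{u\ge0}$ converges to a stationary reflected Brownian motion. By the second fact, $\delta W_0$ converges to the law with density proportional to $e^{-2\langle s_n,w\rangle/\sigma_n^2}$.

Let $\varphi_n(s_n)=\int_{Q_n}e^{-\langle s_n,w\rangle}dw$, which is homogeneous of degree $-\dim H_n$. The limit law has mean $-\frac12\sigma_n^2\nabla\log\varphi_n(s_n)$, and its mean of $2\langle s_n,w\rangle$ is $\sigma_n^2\dim H_n$. This matches the upper bound (13). The nonnegative variables $\langle s_n,\delta W_0\rangle\ge c\|\delta W_0\|$ are therefore uniformly integrable, and the means converge.

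Under noise $\nu M_t$, the stationary mean is $\nu m(s/\nu)$. Taking $\delta=1/\nu$, the corresponding field $h_\nu$ satisfies $\nu^{-2}h_\nu\to-\frac12\nabla\Psi_\infty$ pointwise on $\operatorname{ri}\mathcal N$, with the gradient taken along $V$. By Lemma 4(c), $\langle h_\nu(\alpha),\alpha-\alpha_\nu^\circ\rangle\le0$. So any cluster point $\hat\alpha$ of $\alpha^\circ_\nu$ satisfies
$$\langle\nabla\Psi_\infty(\alpha),\alpha-\hat\alpha\rangle\ge0\qquad(\alpha\in\operatorname{ri}\mathcal N).$$
Thus $\Psi_\infty$ is nondecreasing on each open segment from $\hat\alpha$ into $\operatorname{ri}\mathcal N$. It is lower semicontinuous by Fatou's lemma, infinite on the relative boundary, and strictly convex inside. Hence $\hat\alpha$ is its unique minimizer.

If $\mathcal X_n$ is simple, then $Q_n$ is simplicial. In that case $\varphi_n(s_n)$ is a constant divided by $\prod_f\langle s_n,f\rangle$, which gives the Nash product.

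(c) Under noise $\nu M_t$, we have $f_j(u)=\sum_k\mathbb E(\nu\sigma_jZ/\sqrt k-u)_+$. This decreases in $u$. Its first term gives a lower bound, and $\mathbb E(\theta Z-u)_+\le\theta e^{-u^2/(2\theta^2)}$ gives an upper bound. Together they yield
$$\nu^2\log f_j(\sigma_ju)\to-u^2/2\qquad(u>0,\ \nu\to0).\tag{14}$$

A lexicographic maximizer $\alpha'$ exists by compactness. Suppose that a cluster point $\hat\alpha$ of $\alpha_\nu^\circ$ differs from it. Put $d_j=|s_j(\alpha')|-|s_j(\hat\alpha)|$ and $J'=\{j:d_j\ne0\}$, which is nonempty because $s$ is injective. Let $u_0=\min_{j\in J'}|s_j(\hat\alpha)|/\sigma_j$.

Deleting common entries preserves the lexicographic order of sorted lists. So $|s_j(\alpha')|/\sigma_j\ge u_0$ for all $j\in J'$. It follows that any index attaining $u_0$ has $d_j>0$, while every index with $d_j<0$ has $|s_j(\hat\alpha)|/\sigma_j>u_0$. By (12),
$$\sum_{j\in J'}f_j(|s_j(\alpha_\nu^\circ)|)\,d_j=0.$$
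Along the subsequence converging to $\hat\alpha$, (14) and monotonicity make every negative term exponentially smaller than a positive one. This is a contradiction. So every cluster point equals $\alpha'$, which also proves that the maximizer is unique. ∎
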